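# DENSE AND GENERIC SOLVABILITY OF PERTURBED GENERALIZED VECTOR VARIATIONAL INEQUALITIES WITH COMPACT MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a small perturbation creates a solution of a nonmonotone generalized vector variational inequality. The constraint set is a closed bounded convex subset of a Banach space, and the mapping is upper semi-continuous with compact convex values and relatively compact range. We prove solvability for a dense set of perturbation directions. For completely upper semi-continuous mappings of this kind, the Radon–Nikodým property characterizes the spaces in which these directions always form a residual set. Without complete upper semi-continuity they can be meager in a ball, even for a continuous mapping with finite dimensional range in a Hilbert space. In contrast, if the mapping is single-valued and the space has the point of continuity property, then a generic completely continuous nonlinear perturbation with relatively compact range gives a solution. When the constraint set is also perturbed, in the Hausdorff metric, generic solvability holds in every Banach space. Under a coercivity condition, the results on perturbations of the mapping extend to unbounded constraint sets, for directions in a suitable open cone.

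**Key words:** *perturbed generalized vector variational inequalities, generic solvability, Bishop–Phelps theorem, Radon–Nikodým property, point of continuity property*

**Mathematics Subject Classification:** *49J40; 46B22; 47H10*

---

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, and let $C\subsetneq Y$ be a closed convex pointed cone with $\operatorname{int}C\ne\emptyset$. We write $L(X,Y)$ for the bounded linear operators from $X$ to $Y$ and $L_c(X,Y)$ for the completely continuous ones. Given a nonempty closed convex set $K\subset X$ and $F:K\to2^{L(X,Y)}$, the generalized vector variational inequality is:

$GVVI(F,K)$: find $x\in K$ and $\xi\in F(x)$ such that
$$\langle\xi,y-x\rangle\notin-\operatorname{int}C,\quad\forall y\in K.$$

For $Y=\mathbb R$, $C=\mathbb R_+$ and $G:K\to 2^{X^*}$, this becomes:

$GVI(G,K)$: find $x\in K$ and $\xi\in G(x)$ such that
$$\langle\xi,y-x\rangle\ge0,\quad\forall y\in K.$$

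The sets of solutions $x$ are denoted by $SOL_{GVVI}(F,K)$ and $SOL_{GVI}(G,K)$.

Li and He [12] proved that coercive problems in finite dimensions remain solvable under small perturbations, with no monotonicity assumption. Wang [22] and Luo [15] treated reflexive spaces. Liu, Fang and Hu [14] obtained vector versions for three kinds of perturbation: adding a direction to $F$, adding a completely continuous nonlinear mapping to $F$, and perturbing $F$ and $K$ together. Their nonlinear results are finite dimensional. Their infinite dimensional results require $X$ to be reflexive and $F$ to be completely upper semi-continuous.

Without these two assumptions, even a problem on a bounded set may have no solution, and the question becomes whether a perturbation can create one. For minimization problems this question has classical answers. The Bishop–Phelps theorem [2] gives a dense set of good directions for linear functions. The theorems of Bourgain [3] and Stegall [20] give a residual set under the Radon–Nikodým property (RNP). Ghoussoub and Maurey [10] use weakly continuous perturbations under the point of continuity property (PCP). A nonmonotone variational inequality has no objective function to which these principles could be applied.

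The closest results known to us are the parametric principles of Georgiev [9], Veselý [21] and Deville and Procházka [6]. In particular, [9] solves Nash problems and variational inequalities for partially convex functions after a convex perturbation, when one of the domains is noncompact. Ricceri [19] treats compact mappings on the unit sphere of a reflexive Kadec–Klee space. Generic principles for supinf problems appear in [8].

Our results concern compact mappings in the sense of Definition 2.1. For bounded $K$ they are as follows.

| Perturbation | Space | Further assumption on $F$ | Solvable problems | Theorem |
|---|---|---|---|---|
| direction | arbitrary | none | dense | 3.1 |
| direction | RNP (necessary and sufficient) | completely upper semi-continuous | residual | 3.3 |
| direction | Hilbert | single-valued, finite dimensional range | can be meager in a ball | 3.5 |
| completely continuous mapping with relatively compact range | PCP | single-valued | residual | 4.2 |
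| direction and constraint set | arbitrary | defined on $X$ | residual | 5.1 |

The main results are Theorems 3.3, 3.5 and 4.2. The last two show that the two ways of perturbing $F$ in [14] behave differently already in Hilbert space.

Section 2 collects the tools. Sections 3, 4 and 5 treat the three kinds of perturbation in turn.

## 2 Preliminaries

We write $\bar{\mathbf B}_r$ for the closed ball of radius $r$ about zero, and $K_r=K\cap\bar{\mathbf B}_r$. If $K$ is closed, bounded and convex, then $\widehat K$ denotes its weak\* closure in $X^{**}$, so that $\widehat K\cap X=K$. Subsets of $X^{**}$ carry the weak\* topology, while diameters, distances and Lipschitz constants refer to the norm. A set is *residual* if its complement is meager.

**Definition 2.1.** A mapping $F:K\to2^{L(X,Y)}$ is *compact* if it is upper semi-continuous for the norm topologies, has nonempty compact convex values, and maps bounded sets into relatively compact sets. It is *completely upper semi-continuous* if it is upper semi-continuous from the weak topology to the norm topology.

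In a reflexive space, the completely upper semi-continuous mappings considered in [14] are compact.

**Definition 2.2** (See [4, 5])**.** A *slice* of a set is a nonempty intersection of that set with an open half-space. In $X^{**}$ we use weak\* open half-spaces. The space $X$ has the *RNP* if every nonempty bounded subset has slices of arbitrarily small diameter. It has the *PCP* if every nonempty bounded subset has nonempty relatively weakly open subsets of arbitrarily small diameter. A *point of continuity* of a set is a point with relative weak neighborhoods of arbitrarily small diameter.

Reflexive spaces and separable dual spaces have the RNP. The RNP is separably determined [5] and is strictly stronger than the PCP [4].

**Lemma 2.3** (See [7])**.** *Let $Q$ be a nonempty compact convex subset of a Banach space. If $T:Q\to2^Q$ has closed graph and nonempty convex values, then $T$ has a fixed point.*

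**Lemma 2.4** (See [17])**.** *Two players alternately choose nonempty open sets $O_1\supset U_1\supset O_2\supset U_2\supset\cdots$ in a metric space. If the second player has a strategy ensuring $\bigcap_nU_n\subset A$, then $A$ is residual. Moreover, every locally meager set is meager.*

**Lemma 2.5** (See [1, Lemma 1.5.1])**.** *Suppose that zero belongs to the weak\* closure of $S\subset X^{**}$ but not to its norm closure. Let $E\subset X^{**}$ be a finite dimensional subspace and $0<\kappa<1$. Then some $v\in S$ satisfies $\|u+av\|\ge\kappa\|u\|$ for all $u\in E$ and $a\in\mathbb R$.*

**Remark 2.6.** Fix $e\in Y$ with $e+\bar{\mathbf B}_1\subset C$, and $\lambda\in Y^*$ with $\lambda\ge0$ on $C$ and $\lambda(e)=1$. Since $\lambda>0$ on $\operatorname{int}C$,
$$SOL_{GVI}(\lambda\circ F,K)\subset SOL_{GVVI}(F,K).$$
Both properties in Definition 2.1 pass from $F$ to $\lambda\circ F$. The operator $p\mapsto\lambda\circ p$ maps $L_c(X,Y)$ onto $X^*$, with right inverse $x^*\mapsto x^*(\cdot)e$, so it is open. Preimages under a continuous open mapping preserve density and meagerness. It therefore suffices to prove our existence results for $G=\lambda\circ F$.

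The next lemma is in the spirit of the description of the RNP and the PCP in [10].

**Lemma 2.7.** *Let $D\subset X^{**}$ be nonempty and compact, and let $\varepsilon>0$.*

(i) *If $X$ has the PCP, then some nonempty relatively open subset of $D$ has positive distance from $X$ or has diameter at most $\varepsilon$.*

(ii) *If $X$ has the RNP and $D$ is convex, then this subset can be taken to be a slice.*

*Proof.* Suppose that every nonempty relatively open subset of $D$ (in case (ii), every slice) has distance zero from $X$. Put $A_\gamma=\{x\in X:\operatorname{dist}(x,D)<\gamma\}$.

Every weak\* open set (every half-space) which meets $D$ then meets $A_\gamma$. To see this, shrink it slightly and apply the assumption to the smaller set. Hence $D\subset\overline{A_\gamma}^{\,w^*}$ for every $\gamma>0$. In case (ii) this uses the convexity of $A_\gamma$ and separation. Goldstine's theorem now gives
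$$D+v\subset\overline{A_1}^{\,w^*}\quad\text{whenever }v\in X^{**},\ \|v\|<1.$$

Choose a weak\* open set (half-space) $W$ such that $A_1\cap W$ is nonempty and has diameter at most $\varepsilon$. Write one of its points as $d+v$, with $d\in D$ and $\|v\|<1$. Then $D\cap(W-v)$ contains $d$, and its translate by $v$ lies in $\overline{A_1\cap W}^{\,w^*}$. Its diameter is therefore at most $\varepsilon$. □

## 3 Results for GVVI(F, K) with F Being Perturbed along a Direction

We begin with a Bishop–Phelps theorem for variational inequalities. The iteration in its proof is that of the parametric Borwein–Preiss principle [9, 21].

**Theorem 3.1.** *Let $K$ be a nonempty closed bounded convex subset of a Banach space $X$, and let $F:K\to2^{L(X,Y)}$ be compact. Then $SOL_{GVVI}(F+p,K)\ne\emptyset$ for a dense set of $p\in L_c(X,Y)$.*

*Proof.* Translates of $G=\lambda\circ F$ are compact. So it suffices, given $\delta>0$, to find $p\in X^*$ with $\|p\|\le\delta$ and $SOL_{GVI}(G+p,K)\neq\emptyset$.

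Let $Q=\overline{\operatorname{co}}\,G(K)$, a compact set, and put $\varphi_0(q,x)=\langle q,x\rangle$ on $Q\times K$. Suppose that $\varphi_n$ is convex in $x$, and continuous in $q$ uniformly for $x\in K$. By gluing approximate minimizers with a finite partition of unity, we obtain a continuous $u_n:Q\to K$ with
$$\varphi_n(q,u_n(q))\le\inf_K\varphi_n(q,\cdot)+\delta4^{-n}.$$
Put $\varphi_{n+1}(q,x)=\varphi_n(q,x)+\delta2^{-n-1}\|x-u_n(q)\|$. Comparing the values of $\varphi_{n+1}$ at $u_{n+1}(q)$ and $u_n(q)$ gives
$$\delta2^{-n-1}\|u_{n+1}(q)-u_n(q)\|\le2\delta4^{-n}.$$
Thus $u_n$ converges uniformly to a continuous $u:Q\to K$. Each $\varphi_n(q,\cdot)-q$ is $\delta$-Lipschitz, so in the limit
$$\langle q,y-u(q)\rangle\ge-\delta\|y-u(q)\|,\quad\forall q\in Q,\ y\in K.$$

By Lemma 2.3 there is $q\in G(u(q))$. The point $x=u(q)$ minimizes $q+\delta\|\cdot-x\|$ on $K$. The subdifferential sum rule gives $p$ with $\|p\|\le\delta$ such that $x$ minimizes $q+p$ on $K$. □

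**Remark 3.2.** For a constant scalar mapping, Theorem 3.1 is the Bishop–Phelps theorem. If $K$ is norm compact, letting $\delta\to0$ recovers the classical fact that $SOL_{GVI}(G,K)\neq\emptyset$.

**Theorem 3.3.** *For a Banach space $X$, the following statements are equivalent.*

(i) *$X$ has the RNP.*

(ii) *Let $Y$ and $C$ be as in Section 1, let $K\subset X$ be nonempty, closed, bounded and convex, and let $F:K\to2^{L(X,Y)}$ be compact and completely upper semi-continuous. Then there are a dense $G_\delta$ set $\mathcal G\subset L_c(X,Y)$ and a norm continuous mapping $x:\mathcal G\to K$ such that*
$$x(p)\in SOL_{GVVI}(F+p,K),\quad\forall p\in\mathcal G.$$

(iii) *For every nonempty closed bounded convex $K\subset X$, the set of $p\in X^*$ with $SOL_{GVI}(p,K)\ne\emptyset$ is nonmeager.*

*Proof.* (i)⇒(ii). Let $G=\lambda\circ F$ and $Q=\overline{G(K)}$. Let $\Sigma$ be the closure in $X^*\times\widehat K$ of
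$$\{(p,x):x\in SOL_{GVI}(G+p,K)\}.$$
By Theorem 3.1 and the compactness of $\widehat K$, every fiber $\Sigma(p)$ is nonempty. Passing to subnets in the compact set $Q$, we obtain two facts.

(a) If $u\in\Sigma(p)$, then $u$ minimizes $q+p$ on $\widehat K$ for some $q\in Q$.

(b) If also $u\in K$, then $q$ can be chosen in $G(u)$, by complete upper semi-continuity. Hence $u\in SOL_{GVI}(G+p,K)$.

By Zorn's lemma, $\Sigma$ contains a minimal closed set $\Sigma_0$ all of whose fibers are nonempty. It has the usual property of minimal mappings (see [18]):

(c) If $U\subset X^*$ and $W\subset X^{**}$ are open and $\Sigma_0(U)$ meets $W$, then $\Sigma_0(U')\subset W$ for some nonempty open $U'\subset U$.

Indeed, the smaller closed set $\Sigma_0\setminus(U\times W)$ has an empty fiber. By compactness, its fibers are empty over an open set.

Fix a nonempty open $U\subset X^*$, and let $D$ be the weak\* closed convex hull of $\Sigma_0(U)$. Every slice of $D$ meets $\Sigma_0(U)$. We claim that every slice of $D$ has distance zero from $X$.

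Suppose not. After shrinking the slice, (c) gives a nonempty open $U'\subset U$ and a compact convex set $S$ with
$$\Sigma_0(U')\subset S,\qquad\operatorname{dist}(S,X)>c>0.$$
Choose $p$ and $\delta>0$ with $p+\bar{\mathbf B}_\delta\subset U'$. Since $Q$ is compact, there is a finite set $A\subset K$ such that
$$\min_A(q+p)<\inf_K(q+p)+\delta c,\quad\forall q\in Q.\tag{3.1}$$
Separate $S-\operatorname{co}A$ from the ball of radius $c$ in $X^{**}$. This gives $z\in X^*$ with $\|z\|=1$ and $\langle z,u-a\rangle>c$ for all $u\in S$ and $a\in A$. Together with (3.1), it follows that
$$\langle q+p+\delta z,u\rangle>\min_A(q+p+\delta z),\quad\forall q\in Q,\ u\in S.$$
By (a), $\Sigma_0(p+\delta z)$ misses $S$. This contradiction proves the claim.

Let $n\geq1$. By the claim, Lemma 2.7(ii) and (c), every nonempty open $U$ contains a nonempty open $U'$ such that $\Sigma_0(U')$ has diameter at most $1/n$ and lies within distance $1/n$ of $X$. The union $\mathcal G_n$ of all such sets $U'$ is open and dense. On $\bigcap_n\mathcal G_n$, the mapping $\Sigma_0$ is single-valued and norm continuous, and its values lie in $\widehat K\cap X=K$. Now apply (b) and Remark 2.6.

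(ii)⇒(iii). Take $Y=\mathbb R$ and $F=0$.

(iii)⇒(i). This implication is due to Bourgain and Stegall (see [3, 5]), and we recall the argument. If the RNP fails, there are $\varepsilon>0$ and a separable closed bounded convex set $K$ all of whose slices have diameter greater than $3\varepsilon$. Let $\{x_k\}$ be dense in $K$, and put $B_k=K\cap(x_k+\bar{\mathbf B}_\varepsilon)$. Every functional attaining its minimum on $K$ belongs to one of the closed sets
$$E_k=\{p:\inf_{B_k}p=\inf_Kp\}.$$
Given $p$ and $\delta>0$, choose $y\in K$ with $\langle p,y\rangle<\inf_Kp+\delta\varepsilon/4$ and $\|x_k-y\|>3\varepsilon/2$. Let $z$ be a unit functional norming $x_k-y$. Then $\langle p+\delta z,b-y\rangle>\delta\varepsilon/4$ for all $b\in B_k$, so $p+\delta z\notin E_k$. Thus each $E_k$ is nowhere dense. □

**Remark 3.4.** In a reflexive space, [14, Theorem 3.3] gives solvability for every direction. Theorem 3.3 identifies the spaces in which this remains true for a residual set of directions. The next result shows that complete upper semi-continuity cannot be omitted. Its starting point, a dense open set whose finite dimensional sections have small measure, is an idea from differentiability theory [13, 16].

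**Theorem 3.5.** *In a separable infinite dimensional Hilbert space there are a nonempty closed bounded convex set $K$, a continuous single-valued mapping $G$ on $K$ with bounded finite dimensional range, and $\varepsilon>0$, such that*
$$\{p:\|p\|<\varepsilon,\ SOL_{GVI}(G+p,K)\ne\emptyset\}$$
*is meager.*

*Proof.* **Step 1. A convex function.** Let $H=\mathbb R^3\times\ell_2$, with points $q=(s,z)$, and let $\{a_i\}$ be dense in $\mathbb R^3$. Define
$$\rho_i(z)=z_i-\sum_{j\ge i}z_j^2,\qquad\psi_i(q)=\rho_i(z)-|s-a_i|^2,$$
$$\psi=\max\{0,\sup_i\psi_i\},\qquad\sigma(q)=2\|q\|^2+\psi(q).$$
Each $\psi_i$ is concave, each $\|\cdot\|^2+\psi_i$ is convex, and $0\le\psi(q)\le\|z\|$. Hence $\sigma$ is continuous and strongly convex. Its conjugate $\sigma^*$ is coercive and has a Lipschitz gradient. We need four facts.

(a) *For $\gamma>0$, at most $1/\gamma$ indices satisfy $\rho_i(z)\ge\gamma$. Locally in $z$, these indices lie in a fixed finite set.*

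Put $t_i=\sum_{j\ge i}z_j^2$. For such an index, $t_i-t_{i+1}=z_i^2\ge(\gamma+t_i)^2$. Therefore $(\gamma+t_{i+1})^{-1}-(\gamma+t_i)^{-1}\ge1$, and summing proves the first assertion. The second follows from $\rho_i(z)\le z_i$.

(b) *If $\psi_i(q)<0$ for all $i$, then $\partial\sigma(q)=\{4q\}$.*

It suffices to prove $\psi(q+th)=o(t)$ as $t\downarrow0$, for each $h=(h',h'')$. If $\psi_i(q+th)>0$, concavity gives
$$\psi_i(q+th)\le t\Big(h''_i-2\sum_{j\ge i}z_jh''_j-2\langle s-a_i,h'\rangle\Big).$$
As $t\downarrow0$, such indices $i$ tend to infinity, and they satisfy $|s+th'-a_i|^2\le z_i+th''_i$. So the bracket tends to zero uniformly over these indices.

(c) *There is a meager set $Z\subset\ell_2$ with the following property. If $z\notin Z$, $\|z\|\le10^{-2}$, $\psi(q)>0$ and $x\in\partial\sigma(q)$, then $\|x-4q\|\ge1/4$.*

For any five indices, fix numbers $\alpha_i$, not all zero, with $\sum\alpha_i=0$ and $\sum\alpha_ia_i=0$. If the five values $\psi_i(q)$ coincide, then $\sum\alpha_i(\rho_i(z)-|a_i|^2)=0$. This is a nontrivial polynomial equation in $z$. Let $Z$ be the union of these countably many nowhere dense zero sets.

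By (a), near $q$ the function $\psi$ is a maximum of finitely many $\psi_i$. Since $z\notin Z$, the vector $x-4q$ is a convex combination of at most four active gradients. Each active gradient lies within $2\|z\|+2\|z\|^{1/2}\le1/4$ of $(0,e_i)$, where $e_i$ is the $i$th unit vector. A convex combination of at most four orthonormal vectors has norm at least $1/2$, and (c) follows.

(d) *Let $z$ be supported in $\{1,\dots,n\}$ with $\|z\|<1/2$. Let $s^1,\dots,s^m\in\mathbb R^3$ and $\gamma>0$. Then there is $z^*$ arbitrarily close to $z$ such that*
$$\rho_i(z^*)=\rho_i(z)\ \ (i\le n),\qquad\rho_i(z^*)<\gamma\ \ (i>n),\qquad\psi(s^l,z^*)>0\ \ (l\le m).$$

For small $t>0$, choose distinct indices $j_l>n$ with $|s^l-a_{j_l}|^2<t/2$. Put $z^*_{j_l}=t$, and let the other coordinates beyond $n$ vanish. Then $\rho_{j_l}(z^*)\ge t-mt^2>t/2$, and $\rho_i(z^*)\le t$ for $i>n$. For $i=n,\dots,1$ in turn, solve
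$$z_i^*-(z_i^*)^2=\rho_i(z)+\sum_{j>i}(z^*_j)^2$$
near $z_i$. The resulting $z^*$ tends to $z$ as $t\to0$.

**Step 2. A deformation which flattens the balls $\{s:\psi_i(s,z)\ge0\}$.** Put $\mu_k=2^{(11-k)/3}$, and fix $k_0\ge4$ with $2\sum_{k\ge k_0}\mu_k\le1/4$. For $k\ge k_0$, take a continuous $\beta_k:\mathbb R\to[0,1]$ which equals one on $[4^{-k-1},4^{-k}]$ and vanishes outside $(4^{-k-2},4^{-k+1})$. Define
$$\phi_{k,0}(s,z)=\sum_i\beta_k(\rho_i(z))\,(2-2^k|s-a_i|)_+,$$
and, for $j=1,2,3$,
$$\phi_{k,j}=\frac1{\mu_k}\int_{\mathbb R}\phi_{k,j-1}\,ds_j,\qquad\chi_{k,j}=\min\{1,\phi_{k,j-1}\}\cdot\min\{1,(2-\phi_{k,j})_+\}.$$

By (a), these functions are continuous and the first sum has at most $4^{k+2}$ nonzero terms. Thus $\int\phi_{k,0}\,ds\le4^{k+2}\cdot2\cdot2^{6-3k}=\mu_k^3$, that is, $\phi_{k,3}\le1$. The function $\chi_{k,j}$ depends only on $s_j,\dots,s_3$ and $z$. Since $\phi_{k,j}$ does not depend on $s_j$,
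$$\int_{\mathbb R}\chi_{k,j}\,ds_j\le2\mu_k.\tag{3.2}$$
By considering the first $j\geq1$ with $\phi_{k,j}\le1$, we also see that
$$\phi_{k,0}(s,z)\ge1\ \Longrightarrow\ \chi_{k,j}(s,z)=1\text{ for some }j.\tag{3.3}$$

For $\theta\in[0,1]$, put $\omega_k(\theta)=(k\theta-k+1)_+$. Define $f=(f_1,f_2,f_3)$ by
$$f_j(s,z,\theta)=s_j-\int_{-\infty}^{s_j}\sup_{k\ge k_0}\omega_k(\theta)\chi_{k,j}(t,s_{j+1},\dots,s_3,z)\,dt.$$
By (3.2), $f$ is a uniform limit of continuous mappings, and $|f_j-s_j|\le1/4$. Also $f(s,z,0)=s$.

Let $r_0=4^{-k_0}$, and suppose that $z$ is finitely supported with $\|z\|<r_0$. Only finitely many $k$ contribute to $f$, so $f(\cdot,z,\cdot)$ is Lipschitz. The derivative of $f(\cdot,z,1)$ is triangular, with diagonal entries $1-\sup_k\chi_{k,j}$. If $\rho_i(z)>0$, then $\rho_i(z)\in[4^{-k-1},4^{-k}]$ for some $k\ge k_0$, and $\phi_{k,0}\ge1$ on the ball $\{s:\psi_i(s,z)\ge0\}$. By (3.3), the Jacobian vanishes almost everywhere on this ball. The area formula gives
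$$\{f(s,z,1):\psi_i(s,z)\ge0\}\ \text{ has measure zero.}\tag{3.4}$$
This is trivially true when $\rho_i(z)\le0$ as well.

**Step 3. A meager set.** For $x\in H$, put
$$q(x)=(s(x),z(x))=\nabla\sigma^*(x),\qquad\theta(x)=\min\{1,4\|x-4q(x)\|\}.$$
Thus $x\in\partial\sigma(q(x))$. We claim that
$$E=\{(f(q(x),\theta(x)),z(x)):x\in H,\ \|z(x)\|<r_0\}$$
is meager in $\Omega=\mathbb R^3\times\{z:\|z\|<r_0\}$. By (b) and (c), it is covered by $\mathbb R^3\times Z$ and the following subsets of $\Omega$:
$$E_0=\{(s,z):\psi(s,z)=0\},\qquad E_i=\{(f(s,z,1),z):\psi_i(s,z)\ge0\},$$
$$E_{i,k}=\{(f(s,z,\theta),z):\psi_i(s,z)=\psi(s,z)=0,\ 0\le\theta\le1-1/k\}.$$
These sets are closed in $\Omega$, because $f$ is continuous and $f-s$ is bounded. Finitely supported vectors are dense in $\ell_2$. Hence $E_0$ is nowhere dense by (d), and $E_i$ is nowhere dense by (3.4).

To treat $E_{i,k}$, fix a finitely supported $z$ with $\|z\|<r_0$. Let $T=\{s:\psi_i(s,z)=0\}$, which is a sphere, a point or the empty set. By the area formula, almost every $v\in\mathbb R^3$ has only finitely many preimages $(s^l,\theta^l)$ in $T\times[0,1]$ under $f(\cdot,z,\cdot)$. Apply (d) to the points $s^l$, with $n\ge i$ and $\gamma=4^{-k-2}$.

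Replacing $z$ by $z^*$ does not change $T$. It also does not change $f(\cdot,z,\theta)$ for $\theta\le1-1/k$, because only the levels below $k$ contribute there. Since $\psi(s^l,z^*)>0$ for every $l$, we obtain $(v,z^*)\notin E_{i,k}$. Such pairs are dense in $\Omega$, and the claim follows.

**Step 4. The variational inequality.** Choose $R$ larger than the supremum of $\sigma^*$ on the bounded set $\partial\sigma(\bar{\mathbf B}_3)$. In the Hilbert space $H\times\mathbb R\times\mathbb R^3$, let
$$K=\{(x,\tau):\sigma^*(x)\le\tau\le R\}\times[-1,1]^3,$$
$$G(x,\tau,w)=\big((-w,0),\,1,\,f(q(x),\theta(x))\big).$$
Then $K$ is closed, bounded and convex, and $G$ is continuous with bounded finite dimensional range.

Let $(x,\tau,w)$ solve $GVI(G+p,K)$, where $p=((b,c),\beta,v)$ and $\|p\|<\varepsilon$. Put
$$q=(s,z)=\frac{(w-b,-c)}{1+\beta}.$$
If $\varepsilon$ is small enough, then $1+\beta>0$, $|s-w|\le1/4$, $|v|\le1/4$, $\|z\|<r_0$ and $\|q\|\le3$.

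The pair $(x,\tau)$ minimizes $\tau-\langle q,x\rangle$ on the first factor of $K$. By the choice of $R$, we get $x\in\partial\sigma(q)$, so $q(x)=q$.

The point $w$ minimizes $\langle f(q,\theta(x))+v,\cdot\rangle$ on the cube. If a component $f_j+v_j$ were nonzero, then $w_j$ would equal $-\operatorname{sign}(f_j+v_j)$. This is impossible, because $|f_j+v_j-w_j|\le3/4$. Hence $f(q,\theta(x))=-v$, and so
$$\big(-v,\,-c/(1+\beta)\big)\in E.$$
The left-hand side is a continuous open function of $p$. Step 3 now completes the proof. □

We close this section with unbounded constraint sets. Recall the coercivity condition $(C_2)$ of [14]: there is $r>0$ such that each $x\in K\setminus K_r$ admits $y_x\in K_r$ with
$$\langle\xi,y_x-x\rangle\in-C,\quad\forall\xi\in F(x).$$

**Definition 3.6.** Let $\mathcal D(K)$ be the set of $p\in L_c(X,Y)$ for which there is $c>0$ such that $\langle p,x\rangle+c\|x\|e\in-C$ for all $x\in K$ of sufficiently large norm.

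This is an open convex cone. If $X$ is reflexive and the barrier cone of $K$ has nonempty interior, then $\mathcal D(K)$ contains the cone $\operatorname{int}(K_\infty)^S_{C_c}$ used in [14]. This follows from [14, Lemmas 2.10, 3.7 and 3.9] by taking weak limits of $x_n/\|x_n\|$.

**Lemma 3.7.** *Let $K$ be nonempty, closed and convex, let $F$ satisfy $(C_2)$, and let $p\in\mathcal D(K)$. Then there are $\varepsilon>0$ and $m>r$ such that*
$$SOL_{GVVI}(F-p+h,K)=SOL_{GVVI}(F-p+h,K_m)$$
*for every mapping $h:K\to L(X,Y)$ with $\sup_K\|h\|\le\varepsilon$.*

*Proof.* Take $c$ from Definition 3.6 and put $\varepsilon=c/2$. If $m$ is large and $\|x\|\ge m$, then the vector $\langle h(x),y_x-x\rangle-\langle p,y_x\rangle$ has norm less than $c\|x\|$. Hence
$$\langle\xi-p+h(x),y_x-x\rangle\in-\operatorname{int}C,\quad\forall\xi\in F(x).$$
So every solution of either problem has norm less than $m$. At such a point, $K$ and $K_m$ have the same feasible directions. □

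**Theorem 3.8.** *Let $K$ be a nonempty closed convex subset of a Banach space $X$, and let $F:K\to2^{L(X,Y)}$ be compact and satisfy $(C_2)$. Then $SOL_{GVVI}(F-p,K)$ is bounded for every $p\in\mathcal D(K)$, and it is nonempty for a dense set of $p\in\mathcal D(K)$. If $X$ has the RNP and $F$ is also completely upper semi-continuous, then this set of directions is residual in $\mathcal D(K)$.*

*Proof.* Near each $p\in\mathcal D(K)$, Lemma 3.7 reduces the problem to a fixed set $K_m$. Apply Theorems 3.1 and 3.3, together with the last assertion of Lemma 2.4. □

## 4 Results for GVVI(F, K) with F Being Perturbed by a Nonlinear Mapping

Let $\mathcal P(K,Y)$ be the Banach space of weak-to-norm continuous mappings $g:K\to L_c(X,Y)$ with relatively compact range, under the supremum norm. Such a perturbation can be localized only in the weak topology, whereas $F$ is only norm continuous. We therefore first improve Theorem 3.1 by placing the solution at a point where the two topologies agree.

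**Lemma 4.1.** *Let $X$ have the PCP, let $V\subset X$ be nonempty, closed, bounded and convex, and let $G:V\to X^*$ be single-valued and compact. For every $\delta>0$, there are $p\in X^*$ with $\|p\|\le2\delta$ and a point of continuity $x_0$ of $V$ such that $x_0\in SOL_{GVI}(G+p,V)$.*

*Proof.* Using a Schauder projection, choose a polytope $P\subset X^*$ and a continuous $G_0:V\to P$ with $\|G-G_0\|\le\delta$. Let $n=\dim P$.

Let $\mathcal F$ be the set of continuous functions $\varphi:P\times\widehat V\to\mathbb R$ which are convex and $\delta$-Lipschitz in the second variable. It is complete in the uniform metric. For $\varphi\in\mathcal F$, put
$$\Phi(q,u)=\langle q,u\rangle+\varphi(q,u),\qquad M_\varphi(q)=\operatorname*{argmin}_{\widehat V}\Phi(q,\cdot),\qquad M_\varphi=\bigcup_{q\in P}M_\varphi(q).$$
The mapping $M_\varphi(\cdot)$ has compact graph and nonempty convex values. For a compact set $D\subset\widehat V$, let
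$$\mathcal F(D)=\{\varphi\in\mathcal F:M_\varphi\cap D=\emptyset\}.$$
This set is open. Indeed, for nonempty $D$, membership means that the continuous function $\min_D\Phi(q,\cdot)-\min_{\widehat V}\Phi(q,\cdot)$ is positive on $P$.

Fix $\varepsilon>0$. Let $N_\varepsilon$ be the compact set of points of $\widehat V$ all of whose relative neighborhoods have diameter greater than $\varepsilon$. Every neighborhood of a point $y\in N_\varepsilon$ contains some $x\in V$ with $\|x-y\|>\varepsilon/2$. Put $\eta=\varepsilon/(20(n+1))$.

**Step 1.** *Let $S\subset N_\varepsilon$ be nonempty and compact. If $\operatorname{dist}(S,X)>0$ or $\operatorname{diam}S\le\eta$, then $\mathcal F(S)$ is dense.*

Put $c=\operatorname{dist}(S,X)/2$ in the first case and $c=\eta$ in the second. Let $\varphi\in\mathcal F$, and let $\tau\in(0,\delta)$ be small. After multiplying $\varphi$ by $1-\tau/\delta$, we may assume that it is $(\delta-\tau)$-Lipschitz. Put $\gamma=\tau c/3$.

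Triangulate $P$, with vertices $q_1,\dots,q_l$ and barycentric coordinates $\alpha_i(q)$. Take the triangulation so fine that $|\Phi(q,\cdot)-\Phi(q_i,\cdot)|\le\gamma$ on $\widehat V$ whenever $\alpha_i(q)>0$. Let $y_i$ minimize $\Phi(q_i,\cdot)$ on $S$, and choose $x_i\in V$ with
$$\Phi(q_i,x_i)<\Phi(q_i,y_i)+\gamma.$$
By convexity, $a(q)=\sum_i\alpha_i(q)x_i$ satisfies
$$\Phi(q,a(q))\le\min_S\Phi(q,\cdot)+\tau c.\tag{4.1}$$

We can also arrange that
$$\|a(q)-y\|>c,\quad\forall q\in P,\ y\in S.\tag{4.2}$$
This is automatic in the first case. In the second, choose the $x_i$ successively by Lemma 2.5, with $\kappa^l\ge1/2$. The vectors $v_i=x_i-y_i$ can then be taken to satisfy $\|v_i\|>\varepsilon/2$ and
$$\Big\|\sum_{i\le j}t_iv_i\Big\|\le2\Big\|\sum_{i\le l}t_iv_i\Big\|$$
for all $j$ and all scalars $t_i$. In particular, $\|t_jv_j\|\le4\|\sum_it_iv_i\|$. Some $\alpha_j(q)$ is at least $1/(n+1)$, so
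$$\|a(q)-y\|\ge\Big\|\sum_i\alpha_i(q)v_i\Big\|-\eta\ge\frac{\varepsilon}{8(n+1)}-\eta>c.$$

By (4.2) and the compactness of $P\times S$, there are finitely many unit functionals $f_j\in X^*$ with $\max_j|\langle f_j,y-a(q)\rangle|>c$ on $P\times S$. The function
$$\varphi'(q,u)=\varphi(q,u)+\tau\max_j|\langle f_j,u-a(q)\rangle|$$
belongs to $\mathcal F$ and lies within $\tau\operatorname{diam}V$ of $\varphi$. By (4.1), the new objective is smaller at $a(q)$ than at any point of $S$. Thus $\varphi'\in\mathcal F(S)$.

**Step 2.** *The set $\mathcal F(N_\varepsilon)$ is dense.*

Otherwise, $N_\varepsilon$ meets $M_\varphi$ for all $\varphi$ in some nonempty open set $\mathcal U\subset\mathcal F$. By Zorn's lemma and compactness, there is a minimal compact set $D\subset N_\varepsilon$ with this property. Lemma 2.7(i) and the regularity of $D$ give a nonempty relatively open $O\subset D$ whose closure $S$ satisfies the hypothesis of Step 1.

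By minimality, the open set $\mathcal U\cap\mathcal F(D\setminus O)$ is nonempty. By Step 1, it contains some $\varphi\in\mathcal F(S)$. Then $M_\varphi$ misses $D$, a contradiction.

**Step 3.** By Baire's theorem, there is $\varphi\in\bigcap_k\mathcal F(N_{1/k})$. Each point of $M_\varphi$ has neighborhoods in $\widehat V$ of arbitrarily small diameter. Hence it lies in $V$ and is a point of continuity of $V$. Moreover, the weak\* and norm topologies agree on $M_\varphi$, so $M_\varphi$ is norm compact.

Lemma 2.3, applied on $\overline{\operatorname{co}}\,M_\varphi$, gives $x_0\in M_\varphi(G_0(x_0))$. Consequently
$$\langle G(x_0),y-x_0\rangle\ge-2\delta\|y-x_0\|,\quad\forall y\in V.$$
The subdifferential sum rule yields the required $p$. □

**Theorem 4.2.** *Let $K$ be a nonempty closed convex subset of a Banach space $X$ with the PCP, and let $F:K\to L(X,Y)$ be single-valued and compact.*

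(i) *If $K$ is bounded, then $SOL_{GVVI}(F+g,K)\ne\emptyset$ for a residual set of $g\in\mathcal P(K,Y)$.*

(ii) *If $F$ satisfies $(C_2)$ and $p\in\mathcal D(K)$, then there is $\varepsilon>0$ such that $SOL_{GVVI}(F-p+g,K)$ is nonempty and bounded for a residual set of $g$ in the open $\varepsilon$-ball of $\mathcal P(K,Y)$.*

*Proof.* In (i), put $V_0=K$ and $G=\lambda\circ F$. In (ii), put $V_0=K_m$ and $G=\lambda\circ(F-p)$, where $m$ is given by Lemma 3.7. As in Remark 2.6, $g\mapsto\lamb\circ g$ is an open mapping onto $\mathcal P=\mathcal P(K,\mathbb R)$. So it suffices to solve $GVI(G+g,V_0)$ for a residual set of $g\in\mathcal P$.

Let $U\subset\mathcal P$ be nonempty and open, and let $V\subset V_0$ be nonempty, closed and convex. Call the pair $(U,V)$ *stable* if
$$SOL_{GVI}(G+g,V)\subset SOL_{GVI}(G+g,V_0),\quad\forall g\in U.$$
The pair $(\mathcal P,V_0)$ is stable, and stability is preserved when $U$ is shrunk.

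**Claim.** *If $(U,V)$ is stable and $\eta>0$, then there is a stable pair $(U',V')$ with $U'\subset U$, $V'\subset V$ and $\operatorname{diam}V'\le\eta$.*

Choose $g$ and $\delta>0$ with $g+\bar{\mathbf B}_{6\delta}\subset U$. Apply Lemma 4.1 to $G+g$ on $V$. We obtain a point of continuity $x_0$ of $V$ and $p_0\in X^*$, with $\|p_0\|\le2\delta$, such that
$$q_0=G(x_0)+g(x_0)+p_0$$
attains its minimum on $V$ at $x_0$.

The mapping $A=G+g+p_0-q_0$ is continuous and vanishes at $x_0$. Hence there are unit functionals $h_1,\dots,h_l$ and $\rho>0$ such that the set
$$W=\{x\in V:|\langle h_i,x-x_0\rangle|\le\rho,\ i=1,\dots,l\}$$
has diameter at most $\eta$, and $\|A\|\le\delta$ on $W$. Let
$$T=\{\pm h_i:i\le l\}\cup\{\pm A(x)/\delta:x\in W\}.$$
This is a relatively compact subset of the unit ball of $X^*$. Define
$$\nu(x)=\sup_{f\in T}\langle f,x-x_0\rangle,\qquad V'=\{x\in V:\nu(x)\le\rho\}.$$
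Then $V'$ is closed and convex, and $x_0\in V'\subset W$.

Since $V$ is bounded, there are $f_1,\dots,f_k\in T$ with $\max_i\langle f_i,x-x_0\rangle\ge\nu(x)-\rho/4$ on $V$. For $x\in K$, put
$$a_i(x)=(\langle f_i,x-x_0\rangle-\rho/2)_+,\qquad b(x)=\frac{\sum_ia_i(x)f_i}{\max\{\rho/4,\sum_ia_i(x)\}}.$$
Then $b\in\mathcal P$ and $\|b\|\le1$, so $g'=g+p_0+4\delta b$ belongs to $U$.

Suppose that $x\in V'$ and $\nu(x)=\rho$. Then $b(x)$ is a convex combination of functionals $f_i$ with $\langle f_i,x-x_0\rangle>\rho/2$. Therefore
$$\langle G(x)+g'(x),x-x_0\rangle=\langle q_0+A(x)+4\delta b(x),x-x_0\rangle\ge0-\delta\rho+2\delta\rho=\delta\rho.$$

Let $U'=\{g''\in U:\|g''-g'\|<\delta\rho/\eta\}$. For $g''\in U'$, testing with $x_0$ shows that every solution $x$ of $GVI(G+g'',V')$ satisfies $\nu(x)<\rho$. At such a point, $V'$ and $V$ have the same feasible directions. So $x$ solves the problem on $V$, and hence on $V_0$. This proves the claim.

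In the game of Lemma 2.4, the second player can thus produce stable pairs $(U_n,V_n)$ with $V_n\subset V_{n-1}$ and $\operatorname{diam}V_n\le1/n$. Let $x$ be the unique point of $\bigcap_nV_n$, and let $g\in\bigcap_nU_n$. By Theorem 3.1, there are $p_n\to0$ in $X^*$ with $g+p_n\in U_n$, and points
$$x_n\in SOL_{GVI}(G+g+p_n,V_n)\subset SOL_{GVI}(G+g+p_n,V_0).$$
Since $x_n\to x$ in norm, we get $x\in SOL_{GVI}(G+g,V_0)$. Lemma 2.4 completes the proof. □

**Remark 4.3.** Theorem 4.2 is a generic, infinite dimensional counterpart of [14, Theorem 3.4] for single-valued mappings. Part (i) applies to the mapping of Theorem 3.5, for which generic small directions fail. It also applies to $F=0$ in spaces with the PCP but without the RNP, where generic directions fail on some sets by Theorem 3.3.

**Remark 4.4.** Some assumption on $X$ is needed. Let $K$ be the unit ball of $c_0$, with $Y=\mathbb R$ and $F=0$. If $x$ solves $GVI(g,K)$, then $g(x)\in\ell_1$ is finitely supported. For each $n$, the mappings $g$ whose closed range misses $\operatorname{span}\{e_1,\dots,e_n\}$ form an open set. This set is dense, because a compact set can be moved off a finite dimensional subspace by an arbitrarily small translation. Hence the generic problem has no solution.

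## 5 Results for GVVI(F, K) with Both F and K Being Perturbed

When the constraint set may also move, no geometric assumption is required. Let $\mathcal K$ be the complete metric space of nonempty closed bounded convex subsets of $X$, with the Hausdorff metric.

**Theorem 5.1.** *Let $X$ be a Banach space, and let $F:X\to2^{L(X,Y)}$ be compact. Then $SOL_{GVVI}(F+p,K)\ne\emptyset$ for a residual set of $(p,K)\in L_c(X,Y)\times\mathcal K$.*

*Proof.* By Remarks 2.6 and 3.2, we may work with $G=\lambda\circ F$ and assume $\dim X=\infty$. Fix $R>0$, and consider the open family of sets $K$ with $\sup_{x\in K}\|x\|<R$. Put $Q=\overline{G(\bar{\mathbf B}_R)}$ and
$$A_\gamma(p,K)=\{x\in K:\langle q,x\rangle\le\inf_Kq+\gamma\ \text{ for some }q\in Q+p\}.$$
Let $\mathcal O_n$ consist of the pairs $(p,K)$ for which some $A_\gamma(p,K)$, with $\gamma>0$, is covered by finitely many balls of radius less than $1/n$.

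The set $\mathcal O_n$ is open. Indeed, if $\eta$ is small and $(p',K')$ is within $\eta$ of $(p,K)$, then $A_{\gamma/2}(p',K')\subset A_\gamma(p,K)+\bar{\mathbf B}_{2\eta}$.

To prove density, note that the compact set $Q$ has empty interior. After moving $p$ slightly, we may assume $c=\operatorname{dist}(0,Q+p)>0$. Given a small $\delta>0$, compactness yields a finite set $A\subset K+\bar{\mathbf B}_\delta$ with
$$\min_Aq\le\inf_Kq-c\delta/2,\quad\forall q\in Q+p.$$
The set $K'=\operatorname{co}(K\cup A)$ is closed and lies within $\delta$ of $K$. Suppose that $tx+(1-t)a\in A_\gamma(p,K')$, where $x\in K$, $a\in\operatorname{co}A$ and $t\in[0,1]$. Then $t\le2\gamma/(c\delta)$. For small $\gamma$, the set $A_\gamma(p,K')$ is therefore arbitrarily close to the compact set $\operatorname{co}A$. Thus $(p,K')\in\mathcal O_n$.

Now let $(p,K)\in\bigcap_n\mathcal O_n$. Every minimizing sequence of every $q\in Q+p$ on $K$ is totally bounded, so each such $q$ attains its minimum. The union of all the sets of minimizers is also totally bounded, and its closed convex hull $K_0$ is compact. By Remark 3.2, $GVI(G+p,K_0)$ has a solution. It also solves $GVI(G+p,K)$, because $\min_{K_0}q=\min_Kq$ for every $q\in Q+p$. Letting $R$ run through the positive integers finishes the proof. □

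**Remark 5.2.** Generic well-posedness of convex programs under perturbations that include the constraints is studied in [11]. Theorem 5.1 allows all Hausdorff perturbations of $K$. It makes no assertion about the particular enlargements $K+\bar{\mathbf B}_\delta$ used in [14].

## 6 Conclusion

For compact mappings on closed bounded convex sets, a suitable small direction always creates a solution. Generic solvability depends on the kind of perturbation. For directions and completely upper semi-continuous mappings, it is equivalent to the RNP, and it can fail for norm continuous mappings in Hilbert space. For single-valued mappings and perturbations in $\mathcal P(K,Y)$, the PCP suffices. We have not determined whether the PCP is necessary in Theorem 4.2, or whether that theorem extends to all compact set-valued mappings.
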